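# Complete Identification of Single-World Laws Under Entangled Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under missingness interference, a variable has one counterfactual version for each response pattern of the units that affect it. The existing completeness theorem for such models concerns the world in which every unit responds, and it forbids counterfactuals of other worlds from causing missingness. We give a sound and complete graphical criterion for identification of the laws of all worlds. The obstruction is a new structure, the *colluding cascade*. Soundness holds for every missing data graph with hidden variables. Completeness holds unless some vertex depends on another variable through just one version, and that version is not the full-observability one. In particular, it holds for all graphs drawn at the level of variables. For the full-observability law, the criterion becomes a polynomial-time path condition that extends the existing theorem. Without the remaining restriction, deciding identification of that law is NP-hard.

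## 1. Introduction

Nonresponse is usually thought of as hiding a value without changing it. When study units interact, it can do both. A student who leaves a course has no final grade, and her departure may also change the grade of her study partner. The partner then has two counterfactual grades, and an analyst may want the distribution of either.

For independent units, graphical models have led to a detailed identification theory [1, 2]. Nabi, Bhattacharya and Shpitser [3] showed that the full law is identified exactly when the graph has no colluding path. Later work has studied rank conditions for categorical variables [4], weighting algorithms for the target law [5], and ways to extend counterexamples to larger graphs [6]. In these models each variable has a single version. De Aguas et al. [7] study recovery of causal effects when missingness changes downstream mechanisms.

Srinivasan, Bhattacharya, Nabi, Ogburn and Shpitser [8] introduced graphical models of entangled missingness and named the phenomenon above *missingness interference*. Their main theorem characterizes identification of the *full-observability law*, the law of the world in which all units respond. It leaves two questions open.

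First, it does not address other worlds, although any effect of a partner's absence involves one. For those worlds, [8] gives only sufficient conditions of the missing at random type. Second, it assumes that no counterfactual of another world is a parent of a missingness indicator. This excludes the simple statement "my partner's outcome may affect whether I respond," unless the analyst can assert that only the full-observability version matters.

We address both questions with one theorem. To our knowledge, it gives the first necessary and sufficient condition in these models that reaches beyond full observability. The condition is not obtained by looking for colluding paths in each world separately. Records from one world can identify the law of another even when the latter contains such a path.

Our proofs build on several known ideas. We use the c-factors of Tian and Pearl [9], and an induction over patterns of the kind used for no self-censoring models [10, 11]. We also exchange factors between two observationally equivalent models. The three-factor form of this step was used by Kivva, Novik and Kiyavash [12] to show incompleteness of do-calculus, and it is the simplest case of Isbell's zigzag argument [13]. Our counterexamples combine parity constructions, as in [14], with one-time pads [15].

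Section 2 reviews the model, and Section 3 introduces the new graphical structures. Section 4 states and illustrates the identification results. Section 5 treats their computational complexity, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Graphical Models and Missingness Interference

### 2.1 Counterfactuals and Worlds

A block of units has fully observed variables $O$, and variables $Z_1,\dots,Z_K$ with binary missingness indicators $R=\{R_1,\dots,R_K\}$. Each index $i$ has a set of affectors $\mathrm{aff}(i)\subseteq\{1,\dots,K\}\setminus\{i\}$. The variable $Z_i$ has a *version* $Z_i^{(1,a)}$ for every $a\in\{0,1\}^{\mathrm{aff}(i)}$. Let $V$ consist of $O$ and all versions.

For $v=Z_i^{(1,a)}$, put $I(v)=\{i\}\cup\mathrm{aff}(i)$, and let $c_v=(1,a)$ be the corresponding assignment on $I(v)$. For $v\in O$, put $I(v)=\emptyset$. The variables recorded at a pattern $r$ are
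$$V(r)=\{v\in V: r_k=c_v(k)\text{ for all }k\in I(v)\}.$$
The *observed data law* is the collection $\{p(V(r),R=r)\}_r$. This description makes proxy vertices unnecessary.

Two variables $u,v$ *conflict* if $c_u(k)\ne c_v(k)$ for some $k\in I(u)\cap I(v)$. Distinct versions of one variable always conflict. A subset of $V$ is *compatible* if it has no conflicting pair, or equivalently if it lies in some $V(r)$. We write
$$X=V(\mathbf 1),\qquad W=V\setminus X,\qquad B=X\cup R,$$
and call members of $W$ *off-world*.

The *single-world law* of a pattern $s$ is $p(V(s),R)$, considered at all values of $R$. Every single-world query of [8] is a margin of such a law. The full-observability law is $p(X,R)$.

For a compatible set $Y\subseteq W$, define
$$U(Y)=\{x\in X: x\text{ conflicts with a member of }Y\},\qquad S(Y)=Y\cup\big(X\setminus U(Y)\big).$$
The set $S(Y)$ is compatible, and $S(\emptyset)=X$.

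### 2.2 Missing Data ADMGs

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $V\cup R$ with no directed edge from $R$ to $V$. We write $\mathcal G[A]$ for an induced subgraph and $\mathrm{fa}(A)$ for $A$ together with its parents. A *district* is a connected component under bidirected edges. A *collider* on a path is an interior vertex at which both edges have arrowheads.

The model $\mathcal M(\mathcal G)$ consists of the strictly positive densities
$$p(V,R)=\mathbb E_H\prod_{a\in V\cup R}p\big(a\mid \mathrm{pa}_{\mathcal G}(a),H_a\big).\tag{1}$$
Here $H$ is a family of independent hidden variables. For $a\neq b$, the subfamilies $H_a$ and $H_b$ may intersect only if $a\leftrightarrow b$. Densities are taken with respect to a product of $\sigma$-finite measures. We write integrals as sums, and identities hold almost everywhere.

A law is *identified* if it is the same for any two members of $\mathcal M(\mathcal G)$ that have the same state spaces and observed data law. The state spaces of $V$ are unrestricted. All our counterexamples are finite, and each of their hidden variables has at most two children.

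### 2.3 The Full-Observability Law

A *colluding path* is a path within $B$, from some $v\in X$ to some $R_k$ with $k\in I(v)$, whose interior vertices are all colliders. Single edges count. An edge $v\to R_k$ with $k\in I(v)$ is *self-censoring*.

**Assumption 1** ([8]). No off-world version is a parent of an indicator.

**Theorem 1** ([8, Theorem 4]). *Under Assumption 1, the full-observability law is identified if and only if $\mathcal G$ has no colluding path.*

We read this theorem as its proof does: a variable's own indicator counts among its indices, and projecting out $W$ creates no new edges. We do not use the theorem in our proofs, and we recover it in Section 4.2.

## 3. Graphical Representation of Dependence Across Worlds

### 3.1 The Reduced Graph

We allow off-world versions to have children, including indicators, subject to the following condition.

**Assumption 2.** For every edge $w\to x$ with $w\in W$, there is another version $w^*$ of the same variable such that $w\leftrightarrow w^*$, and either $w^*\to x$ or $w^*=x$.

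The edge $w\leftrightarrow w^*$ is automatic in the framework of [8], where all versions of a variable share a hidden parent. To compare the two assumptions, consider the set of versions of $Z_i$ that are parents of a given indicator. If $Z_i$ has $n$ versions, Assumption 1 permits two of the $2^n$ possible sets. Assumption 2 permits all but the $n-1$ off-world singletons. It holds in every condensed graph of [8, Section 3.2.1], in which versions of a variable have identical edges.

For a vertex $b$, let $\Lambda(b)$ consist of $b$ and all $w\in W$ having a directed path to $b$ whose interior lies in $W$.

**Definition 1.** The *reduced graph* $\bar{\mathcal G}$ has vertex set $V\cup R$ and the following edges between distinct vertices:

- $a\to b$ if $a\in B$ and $a$ is a parent in $\mathcal G$ of a member of $\Lambda(b)$;
- $a\leftrightarrow b$ if $\Lambda(a)$ and $\Lambda(b)$ intersect or are joined by a bidirected edge of $\mathcal G$.

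The reduced graph is an ADMG with no directed edge from $R$ to $V$, and its off-world vertices have no children. The subgraph $\bar{\mathcal G}[B]$ is the latent projection of $\mathcal G$ onto $B$. If $W$ has no children in $\mathcal G$, then $\bar{\mathcal G}=\mathcal G$.

### 3.2 Colluding Cascades

Recording a set $Y$ of off-world versions prevents us from recording $U(Y)$. The variables in $U(Y)$ then act as hidden causes. They may connect $Y$ to further off-world versions, which hide further variables. The next definitions describe this process, and all refer to $\bar{\mathcal G}$.

For a vertex set $C$, write $W_C=C\cap W$. When $W_C$ is compatible, an edge is *open for $C$* if it is bidirected, or if it is directed and its tail lies in $U(W_C)$.

**Definition 2.** A nonempty set $C\subseteq V\cup R$ is a *cascade* if:

- (C1) $W_C$ is compatible;
- (C2) every member of $C\cap U(W_C)$ has a child in $C$;
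- (C3) $C$ can be listed as $a_1,\dots,a_n$ so that each $a_i$ with $i\ge2$ is joined to an earlier vertex by an edge open for $\{a_1,\dots,a_{i-1}\}$.

**Definition 3.** A cascade $C$ is *colluding* if there are $v\in\mathrm{fa}(C)\cap S(W_C)$ and $k\in I(v)$ for which one of the following holds:

- (G1) $R_k$ has a child in $C$;
- (G2) there is a path
$$z\leftrightarrow n_1\to\cdots\to n_l=R_k\qquad\text{or}\qquad z\to n_1\to\cdots\to n_l=R_k,$$
with $l\ge1$, $z\in C$ and $n_1,\dots,n_l\notin C$, all of whose edges are open for $C$.

Cascades without off-world members reproduce the classical obstruction.

**Lemma 1.** *The following statements about $\bar{\mathcal G}$ are equivalent.*

1. *There is a colluding path.*
2. *There is a self-censoring edge or a colluding cascade contained in $B$.*
3. *For some district $D$ of $\bar{\mathcal G}[B]$, some $v\in X$ and some $k\in I(v)$, both $v$ and $R_k$ lie in $\mathrm{fa}(D)$.*

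*Proof.* See Appendix B.1. ∎

## 4. Identification of Single-World Laws

### 4.1 A Sound and Complete Criterion

**Theorem 2.** *Let $Y\subseteq W$ be compatible, and consider the following statements.*

*(i) The law $p(S(Y'),R)$ is identified for every $Y'\subseteq Y$.*

*(ii) The graph $\bar{\mathcal G}$ has no self-censoring edge and no colluding cascade $C$ with $W_C\subseteq Y$.*

*For every $\mathcal G$, (ii) implies (i). Under Assumption 2, the two statements are equivalent.*

*Proof.* Soundness is proved in Appendix B.2 and completeness in Appendix B.3. ∎

**Corollary 1** (All worlds). *Under Assumption 2, all single-world laws are identified if and only if $\bar{\mathcal G}$ has no self-censoring edge and no colluding cascade. The condition is sufficient for every $\mathcal G$.*

*Proof.* Each $S(Y)$ lies in some $V(s)$, and $V(s)\subseteq S(V(s)\cap W)$. Apply Theorem 2 to every compatible $Y$. ∎

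### 4.2 The Full-Observability Law Without Assumption 1

**Corollary 2.** *Under Assumption 2, the full-observability law is identified if and only if $\bar{\mathcal G}$ has no colluding path. The condition is sufficient for every $\mathcal G$.*

*Proof.* Take $Y=\emptyset$ in Theorem 2 and use Lemma 1. ∎

Theorem 1 is the case $\bar{\mathcal G}[B]=\mathcal G[B]$. Its sufficiency part is immediate. For necessity, delete all directed edges out of $W$. The resulting graph satisfies Assumption 2, has the same colluding paths, and defines a submodel.

The projection matters even under Assumption 1. Suppose two versions $w\leftrightarrow w^*$ point to $v\in X$, that $w$ is off-world, and that $w\leftrightarrow R_k$ with $k\in I(v)$. These edges form no collider path from $v$ to $R_k$. Yet $v\leftrightarrow R_k$ in $\bar{\mathcal G}$, so identification fails.

### 4.3 Examples

In Examples 1–3, versions of the same variable are joined by bidirected edges. All other edges and all affectors are listed.

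**Example 1: off-world causes of missingness.** Let units 1 and 2 affect each other, and let both versions of $Z_1$ point to $R_3$. Assumption 1 fails. In $\bar{\mathcal G}$, the vertices $R_1$, $R_2$ and $Z_3^{(1)}$ are isolated, so there is no obstruction and all single-world laws are identified.

Now add $Z_3^{(1)}\leftrightarrow Z_1^{(1,r_2=1)}$. There is still no colluding path in $\mathcal G$. However, $\bar{\mathcal G}$ contains $Z_3^{(1)}\leftrightarrow Z_1^{(1,r_2=1)}\leftrightarrow R_3$, so the full-observability law is not identified.

**Example 2: full observability does not settle other worlds.** Let unit 2 affect unit 1, write $y=Z_1^{(1,r_2=0)}$, and take $y\leftrightarrow Z_2^{(1)}\to R_1$. The full-observability law is identified. Since $y$ conflicts with $Z_2^{(1)}$, the cascade $\{y\}$ satisfies (G2) with $v=y$ and $k=1$. Hence $p(y,R)$ is not identified.

**Example 3: worlds can supply information about each other.** Let unit 2 affect unit 1, and let unit 4 affect unit 3. Write $y_1=Z_1^{(1,r_2=0)}$, $u_1=Z_2^{(1)}$, $y_2=Z_3^{(1,r_4=0)}$ and $u_2=Z_4^{(1)}$. Take
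$$y_1\leftarrow u_1\to O\leftarrow u_2\to y_2,\qquad u_2\to R_1.$$
The world $(1,0,1,0)$ hides $u_1$ and $u_2$. Its latent projection contains the collider path $y_1\leftrightarrow O\leftrightarrow R_1$ from a variable to its own indicator.

A colluding cascade would have to contain both $y_1$ and $y_2$. No cascade does, since $u_i\to y_i$ opens only after $y_i$ has been listed. Thus all single-world laws are identified.

The identifying functional can be written explicitly. Fix values of $y_1,y_2,O,R_1$, and put
$$f(u_1)=p(y_1,u_1),\qquad M(u_1,u_2)=p(O\mid u_1,u_2),\qquad g(u_2)=p(u_2,y_2,R_1).$$
Neither $f$ nor $g$ is observed. Different sets of patterns reveal $M$, $f^\top M=p(y_1,O\mid u_2)$ and $Mg=p(O,y_2,R_1\mid u_1)$. For finite state spaces,
$$p(y_1,y_2,O,R_1)=f^\top Mg=(f^\top M)\,M^{+}\,(Mg),$$
where $M^+$ is the Moore–Penrose inverse. As in [12], no rank condition is needed.

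**Example 4: the simulation model of [8].** In the missing not at random graph of [8, Section 6], no variable with a child conflicts with any other variable. The indicators have no bidirected edges and, once proxies are omitted, no children. Thus neither (G1) nor (G2) can hold. There is no self-censoring edge, so all single-world laws are identified. This covers the off-world means estimated there, which fall outside Theorem 1.

## 5. Complexity of Identification

It is natural to ask whether cascades can be replaced by something easier to check, and whether Assumption 2 can be dropped. In the next result, the input is $\mathcal G$ together with the affector sets.

**Theorem 3.**

*(a) Under Assumption 2, identification of the full-observability law is decidable in polynomial time.*

*(b) Under Assumption 2, deciding whether all single-world laws are identified is coNP-complete.*

*(c) Without Assumption 2, deciding whether the full-observability law is identified is NP-hard.*

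*The hardness results hold when each variable has at most two affectors and its versions are pairwise joined by bidirected edges.*

*Proof.* See Appendix B.4. ∎

Unless P = NP, therefore, no polynomial-time criterion can replace the one in Corollary 1, and none can extend Corollary 2 to all graphs.

## 6. Discussion

Colluding cascades extend the completeness theory of missingness interference from one world to all worlds, and to missingness processes driven by counterfactuals of several worlds at once.

Several problems remain. Theorem 2 treats a set $Y$ together with its subsets. It does not decide whether one law is identified when the law for a smaller set is not, nor whether a particular margin is identified when the joint law is not. Some of our counterexamples use variables with more than two states, so known bounds on cardinality may allow further identification, as in [4]. The exact complexity without Assumption 2 is not settled here. Finally, our soundness proof establishes uniqueness and does not supply a general estimator. Example 3 suggests that estimation will sometimes require solving linear inverse problems.

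## Appendix A. Factorization in the Reduced Graph

Fix a representation (1). For $A\subseteq V\cup R$, let $\Lambda(A)=\bigcup_{a\in A}\Lambda(a)$ and define
$$Q[A]=\sum_{\Lambda(A)\setminus A}\ \mathbb E_H\prod_{a\in\Lambda(A)}p\big(a\mid\mathrm{pa}_{\mathcal G}(a),H_a\big).$$
Then $Q[V\cup R]=p$, and each $Q[A]$ is positive and sums to one over $A$. From now on, graphical terms refer to $\bar{\mathcal G}$ unless stated otherwise.

Every off-world $\mathcal G$-parent of $\Lambda(A)$ lies in $\Lambda(A)$. Hence $Q[A]$ depends only on $\mathrm{fa}(A)$. The c-factor identities of [9] take the following form.

**(Q1)** If $A$ and $A'$ are disjoint and no bidirected edge joins them, then $Q[A\cup A']=Q[A]\,Q[A']$.

Indeed, $\Lambda(A)$ and $\Lambda(A')$ are disjoint and share no hidden variable. A variable summed out of one factor does not occur in the other.

**(Q2)** If $a\in A$ has no child in $A$, then $\sum_aQ[A]=Q[A\setminus a]$.

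Indeed, all vertices of $\Lambda(A)\setminus\Lambda(A\setminus a)$ are summed out, and none has a $\mathcal G$-child in $\Lambda(A\setminus a)$. Their kernels sum to one in reverse topological order.

**(Q3)** The function $Q[A]$ determines $Q[D]$ for each district $D$ of $\bar{\mathcal G}[A]$.

To see this, order $A$ topologically and put $A_i=\{a_1,\dots,a_i\}$. By (Q2), $Q[A]$ determines each $Q[A_i]$. For $a_i\in D$, (Q1) gives $Q[A_i]/Q[A_{i-1}]=Q[D\cap A_i]/Q[D\cap A_{i-1}]$. The product of these ratios is $Q[D]$.

Since $W$ has no children, (Q2) also gives $Q[B\cup Y]=p(B,Y)$ for every $Y\subseteq W$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

(1)⇒(2). Suppose the path is not the edge $v\to R_k$. Let $C$ consist of its interior vertices, together with $v$ if the first edge is bidirected. Then $C$ is nonempty and connected by bidirected edges, and $v\in\mathrm{fa}(C)$. The last edge gives (G1) or (G2).

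(2)⇒(3). For a self-censoring edge, take the district of $R_k$. For a cascade $C\subseteq B$, only bidirected edges are open, so $C$ lies in one district $D$. Either (G1) or (G2) puts $R_k$ in $\mathrm{fa}(D)$.

(3)⇒(1). Let $d=v$ if $v\in D$, and otherwise let $d$ be a child of $v$ in $D$. Choose $d'$ in the same way for $R_k$. Join $d$ to $d'$ by a bidirected path in $D$, and attach $v$ and $R_k$ where needed. ∎

### B.2 Proof of Theorem 2: Soundness

Assume (ii), and let $p,p'\in\mathcal M(\mathcal G)$ have the same observed data law. Fix a representation of each. A quantity *agrees* if it is the same for both. Write $r^k$ for $r$ with coordinate $k$ flipped. For $S\subseteq V$, put $S_k=\{v\in S:k\in I(v)\}$. The sign of a real number takes values in $\{-1,0,1\}$.

**Lemma 2.** *Let $S$ be compatible, and put $\delta_r=p(S,R=r)-p'(S,R=r)$. Suppose that, for all $r$ and $k$, if $\delta_{r^k}\equiv0$ then the sign of $\delta_r$ does not depend on $S_k$. Then $p(S,R)$ agrees.*

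*Proof.* Choose $s$ with $S\subseteq V(s)$, and induct on the size of $F=\{k:r_k\ne s_k\}$. If $F$ is empty, then $p(S,R=r)$ is observed.

Otherwise, $\delta_{r^k}\equiv0$ for every $k\in F$ by induction. The sign of $\delta_r$ therefore does not depend on $S_F=\bigcup_{k\in F}S_k$. Since $S\setminus S_F\subseteq V(r)$, we have $\sum_{S_F}\delta_r=0$. A function of constant sign with sum zero vanishes. ∎

We prove that $p(S(Y),R)$ agrees by induction on $|Y|$. This suffices because (ii) passes to subsets of $Y$.

**Base case.** Let $Y=\emptyset$. By (Q1), the ratio $\omega=p(X,r)/p(X,r^k)$ involves only districts $D$ of $\bar{\mathcal G}[B]$ with $R_k\in\mathrm{fa}(D)$. By Lemma 1, it does not depend on $X_k$. The same holds for its counterpart $\omega'$. If $\delta_{r^k}\equiv0$, then $\delta_r=p(X,r^k)(\omega-\omega')$, so Lemma 2 applies.

**Notation for the inductive step.** Let $Y\neq\emptyset$ and $U=U(Y)$. For $A\subseteq B\cup Y$ and $Y'\subseteq Y$, define
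$$\langle A\rangle_{Y'}=\sum_{A\cap U(Y')}Q\big[A\cap(B\cup Y')\big],\qquad \Delta_A=\langle A\rangle_Y-\langle A\rangle'_Y.$$
The function $\Delta_A$ depends only on $\mathrm{fa}(A)$.

Call $A$ *admissible* if $Y\subseteq A\subseteq B\cup Y$ and $\langle A\rangle_{Y'}$ agrees for every $Y'\subsetneq Y$. Since $\langle B\cup Y\rangle_{Y'}=p(S(Y'),R)$, the induction hypothesis says that $B\cup Y$ is admissible.

Call $C\subseteq A$ *closed in $A$* if no edge between $C$ and $A\setminus C$ is open for $C$. Closed sets are unions of districts of $\bar{\mathcal G}[A]$. Intersections of closed sets are closed, because an edge open for a set remains open for its supersets.

**Lemma 3.** *Let $A$ be admissible.*

*(a) If $a\in A\cap B$ has no child in $A$, then $A\setminus a$ is admissible. Moreover, $\Delta_{A\setminus a}=\Delta_A$ if $a\in U$, and $\Delta_{A\setminus a}=\sum_a\Delta_A$ otherwise.*

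*(b) If $C$ is closed in $A$ and $Y\not\subseteq C$, then $\sum_{C\cap U(W_C)}Q[C]$ agrees.*

*(c) If $C$ is closed in $A$ and $Y\subseteq C$, then $C$ is admissible, and $\Delta_C$ has the same sign as $\Delta_A$.*

*Proof.* By (Q2), $\langle A\setminus a\rangle_{Y'}$ equals $\langle A\rangle_{Y'}$ if $a\in U(Y')$, and equals $\sum_a\langle A\rangle_{Y'}$ otherwise. This proves (a).

Let $C$ be closed, let $E=(A\cap B)\setminus C$, and take $Y'\subseteq W_C$. No edge between $C$ and $E$ is bidirected or has its tail in $U(Y')$. Thus (Q1) gives
$$\langle A\rangle_{Y'}=\langle C\rangle_{Y'}\,\langle E\rangle_{Y'}.\tag{2}$$
The set $E$ is a union of districts of $\bar{\mathcal G}[A\cap B]$, and $Q[A\cap B]=\langle A\rangle_\emptyset$ agrees. By (Q3) and (Q1), $Q[E]$ agrees. The last factor in (2) is therefore positive and agrees.

Taking $Y'=W_C$ proves (b). Letting $Y'$ range over all subsets of $Y$ proves (c). ∎

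To *prune* $A$, repeatedly delete a member of $U$ with no child in the current set, until none is left. Denote the result by $\hat A$.

**Lemma 4.** *If $A$ is admissible and $\Delta_A\not\equiv0$, then there is an admissible cascade $C$, closed in $\hat A$, such that $\Delta_C$ has the same sign as $\Delta_A$.*

*Proof.* By Lemma 3(a), we may assume $A=\hat A$. Starting from any $a\in A$, repeatedly add a vertex of $A$ joined to the current set by an edge open for that set. This ends in a closed set $C_a$ satisfying (C1) and (C3).

Suppose some $C_a$ contains $Y$. Each member of $C_a\cap U$ has a child in $A$, and closedness puts that child in $C_a$. So $C_a$ is a cascade, and Lemma 3(c) finishes the proof.

Otherwise, $A$ is covered by the family $\mathcal F$ of closed sets that do not contain $Y$. This family is closed under intersection. We will show that $\Delta_A\equiv0$, contrary to hypothesis.

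For a union $M$ of districts of $\bar{\mathcal G}[A]$, put
$$h(M)=\sum_{A\cap U}Q'[M]\,Q[A\setminus M].$$
Call a union of districts $C$ *exchangeable* if $h(M\cup C)=h(M)$ for every such $M$ disjoint from $C$.

Every $C\in\mathcal F$ is exchangeable. The variables in $C\cap U(W_C)$ have no children in $A\setminus C$. Thus they can be summed out of $Q[C]$ first, and Lemma 3(b) lets us replace $Q[C]$ by $Q'[C]$.

If $C_1$, $C_2$ and $C_1\cap C_2$ are exchangeable, then so is $C_1\cup C_2$. Indeed, for $M$ disjoint from this union,
$$h(M)=h(M\cup C_1)=h\big(M\cup(C_1\setminus C_2)\big)=h(M\cup C_1\cup C_2).$$
By induction on $n$, every union of $n$ members of $\mathcal F$ is exchangeable, since
$$(C_1\cup\dots\cup C_{n-1})\cap C_n=\bigcup_{i<n}(C_i\cap C_n)$$
is a union of $n-1$ members. Hence $A$ is exchangeable, and $\Delta_A=h(\emptyset)-h(A)\equiv0$. ∎

**The inductive step.** We verify the hypothesis of Lemma 2 for $S=S(Y)$. Note that $\delta_r$ is $\Delta_{B\cup Y}$ evaluated at $R=r$. Suppose, for a contradiction, that $\delta_{r^k}\equiv0$ and that the sign of $\delta_r$ depends on $S_k$.

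Lemma 4, applied to $B\cup Y$, gives an admissible cascade $C$, so $W_C=Y$. The function $\Delta_C$ vanishes at $r^k$, and at $r$ its sign depends on $S_k$. Therefore $\mathrm{fa}(C)$ contains $R_k$ and a member of $S_k$.

If $R_k$ had a child in $C$, then $C$ would be colluding by (G1). So $R_k$ belongs to $C$ and has no child there. By Lemma 3(a), $A=C\setminus R_k$ is admissible, and
$$\Delta_A\big|_{R=r}=\Delta_C\big|_{R=r}+\Delta_C\big|_{R=r^k}=\Delta_C\big|_{R=r}.$$
A second application of Lemma 4 gives a cascade $C_1$, closed in $\hat A$, with $W_{C_1}=Y$ and $\mathrm{fa}(C_1)\cap S_k\neq\emptyset$. We show that it satisfies (G2).

Let $N=A\setminus\hat A\subseteq U$. Each member of $N$ has a child in $C$ by (C2), and all its children in $C$ lie in $N\cup\{R_k\}$. By acyclicity, it has a directed path to $R_k$ within $N\cup\{R_k\}$.

By (C3), $C$ is connected by edges open for $C$. These edges are also open for $C_1$. Since $\emptyset\ne C_1\subsetneq C$, one of them joins some $z\in C_1$ to some $n\in C\setminus C_1$. Closedness of $C_1$ in $\hat A$ forces $n\in N\cup\{R_k\}$. Such a vertex has no child in $\hat A$, so the edge is $z\leftrightarrow n$ or $z\to n$.

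Continuing from $n$ to $R_k$ within $N\cup\{R_k\}$ gives a path as in (G2). Thus $C_1$ is colluding, which contradicts (ii). ∎

### B.3 Proof of Theorem 2: Completeness

Suppose (ii) fails. We first construct two laws in $\mathcal M(\bar{\mathcal G})$ and then transfer them to $\mathcal M(\mathcal G)$. A *bit* takes values in $\{-1,1\}$. Vertices that are not specified below are independent and uniform on two states.

**A self-censoring edge.** For an edge $v\to R_k$, necessarily $v\in X$. Take
$$\bar p_\pm(v,R_k)=\tfrac14\Big(1\pm\tfrac12\,v\,\mathbb I(R_k=0)\Big),\qquad v\in\{-1,1\}.$$
Since $v$ is unrecorded whenever $R_k=0$, the observed data laws coincide. The laws of $(X,R)$ differ.

**A colluding cascade.** Let $C,v,k$ be as in Definition 3, with $W_C\subseteq Y$, and now write $U=U(W_C)$. List the districts of $\bar{\mathcal G}[C]$ as $D_1,\dots,D_m$, in the order in which the list in (C3) first enters them. For each $j\ge2$, a directed edge $e_j$ joins $D_j$ to an earlier district, and
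$$\text{the tail of }e_j\text{ conflicts with a member of }W\cap(D_1\cup\dots\cup D_{j-1}).\tag{3}$$

*Step 1: assigning bits.* Each $a\in C\setminus U$ owns one bit $\alpha_a$. For an indicator, this bit encodes its value. For every directed edge $e$ of $\bar{\mathcal G}[C]$ with tail in $U$, the tail owns a bit $\beta_e$ and the head reads it. If $v\notin C$, then $v$ is a uniform bit $\alpha_v$, read by exactly one of its children in $C$.

By (C2), each $a\in C$ owns $d_a\ge1$ bits. Let $m_a$ be the product of the bits it owns and those it reads, and put $\chi_j=\prod_{a\in D_j}m_a$. Across all the $m_a$, each $\alpha$ occurs once and each $\beta$ occurs twice.

*Step 2: a gate.* In case (G1), let $z$ be a child of $R_k$ in $C$, and put $\gamma=\mathbb I(R_k\ne c_v(k))$.

In case (G2), introduce a Markov chain of additional bits $g_0,\dots,g_l$, with $g_0$ uniform and
$$P(g_i\mid g_{i-1})=\tfrac12\big(1+\tfrac12g_ig_{i-1}\big).\tag{4}$$
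For $i\ge1$, the vertex $n_i$ is the bit $g_i$, with $g_l=1$ encoding $R_k=c_v(k)$. If $z\leftrightarrow n_1$ is the first edge of the path, then $g_0$ is hidden on that edge. If the first edge is $z\to n_1$, then $z\in U$, and $g_0$ is an extra coordinate of $z$, drawn before its other bits. Put
$$\gamma=\gamma_l(g_0)=\tfrac12(2^{-l}-g_0).$$
Since $P(g_l=g\mid g_0)=\frac12(1+2^{-l}gg_0)$,
$$\mathbb E\big[\gamma_l(g_0)\,\mathbb I(g_l=g)\big]=2^{-l-2}(1-g).\tag{5}$$

In both cases, $|\gamma|\le1$ and $\gamma$ is available to $z$. In case (G2), each of $g_0,\dots,g_{l-1}$ is hidden or belongs to a variable in $U$.

*Step 3: the two laws.* Choose a bidirected spanning tree of each $D_j$, and place an independent uniform hidden bit $\xi_f$ on each tree edge $f$. Each $a\in C$ draws its $d_a$ bits with conditional probability
$$2^{-d_a}\Big(1+\epsilon_a\,m_a\prod_{f\ni a}\xi_f\Big).$$
Start with $\epsilon_a=\frac12$ for all $a$, and multiply $\epsilon_z$ by $\gamma$. This defines $\bar p_+$. To define $\bar p_-$, also negate $\epsilon_a$ at one vertex of $D_1$. All kernels are strictly positive.

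Expand the product of the kernels over a district and average over its $\xi$ bits. A set of vertices contributes only if it contains both endpoints or neither endpoint of each tree edge. It must therefore be empty or the whole district. Hence
$$\bar p_+\propto\mu\prod_{j=1}^m(1+\theta_j\chi_j),\qquad \theta_j=\prod_{a\in D_j}\epsilon_a.$$
Here $\mu$ is the law of the chain in case (G2), with $g_0$ to be summed out if hidden, and $\mu=1$ in case (G1). The law $\bar p_-$ replaces $\theta_1$ by $-\theta_1$ and has the same normalizing constant. Thus
$$\bar p_+-\bar p_-\propto\mu\sum_{\substack{J\subseteq\{1,\dots,m\}\\ 1\in J}}\ \prod_{j\in J}\theta_j\chi_j.\tag{6}$$

*Step 4: comparing margins.* Let $T$ be compatible, and sum (6) over $V\setminus T$. A term vanishes if some $\alpha$ or $\beta$ belonging to a variable in $V\setminus T$ occurs in it exactly once.

We claim that a surviving term has $J=\{1,\dots,m\}$. Suppose $1,\dots,j-1\in J$, where $2\le j\le m$. For each $y\in W\cap(D_1\cup\dots\cup D_{j-1})$, the term contains $\alpha_y$, so $y\in T$. By (3) and compatibility, the tail of $e_j$ is outside $T$. The bit $\beta_{e_j}$ occurs once in $\chi_1\cdots\chi_{j-1}$, and its other occurrence is in $\chi_j$. Survival therefore requires $j\in J$, which proves the claim.

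The product $\chi_1\cdots\chi_m$ is the product of all the $\alpha$ bits. Its survival requires $W_C\cup\{v\}\subseteq T$, and hence $T\cap U=\emptyset$. In case (G2), the bits $g_0,\dots,g_{l-1}$ are then all summed out. By (5), or directly in case (G1), the gate contributes a factor that vanishes exactly when $R_k=c_v(k)$.

Take $T=V(r)$ and evaluate at $R=r$. If $v\in T$, then $r_k=c_v(k)$. So the difference always vanishes, and the observed data laws coincide.

Take instead $T=S(W_C)$. Every $\alpha$ bit then belongs to $T\cup R$, and the difference is nonzero when $R_k\ne c_v(k)$. Thus the laws of $(S(W_C),R)$ differ.

The following lemma completes the proof for both kinds of obstruction.

**Lemma 5.** *Suppose Assumption 2 holds. Let $\bar p_\pm\in\mathcal M(\bar{\mathcal G})$ have common finite state spaces, strictly positive kernels, and common finite hidden variables, each attached to one bidirected edge. Then there are $p_\pm\in\mathcal M(\mathcal G)$, obtained by appending coordinates to variables in $V$, with the following property. For every compatible $T$, the law $p_\pm(T,R)$ is the product of $\bar p_\pm(T,R)$ and a uniform law on the coordinates appended to $T$.*

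*Proof.* Consider a hidden variable on an edge $a\leftrightarrow b$ of $\bar{\mathcal G}$. By Definition 1, we can make it private to a vertex of $\Lambda(a)\cap\Lambda(b)$, or place it on a bidirected edge of $\mathcal G$ between these sets.

An *input* of $b$ is one of its parents or hidden variables in the reduced model. Each input is now available in $\mathcal G$ to the first vertex of some directed path
$$w_1\to\cdots\to w_t\to w_{t+1}=b,\qquad t\ge0,\quad w_1,\dots,w_t\in W.$$
Choose one such route for each input of each $b$. Let $\ell_0$ be the input. For $1\le i\le t$, vertex $w_i$ generates $\ell_i$ by copying $\ell_{i-1}$ with probability $1-\tau$, and by drawing uniformly otherwise. Different routes use separate copies and independent noise.

The vertex $b$ receives the last value on each of its routes. Let $N_b$ be the transition matrix from its inputs to these values. It tends to the identity as $\tau\to0$. Let $b$ draw its original coordinate from the kernel $N_b^{-1}\bar p_\pm(b\mid\cdot)$. The rows of this kernel sum to one because $N_b^{-1}$ preserves constants. Its entries are positive for all $b$ and both laws if $\tau>0$ is small enough.

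Summing out the copies recovers $\bar p_\pm$. The joint law of the original coordinates and the copies is strictly positive.

It remains to store the copies. For each edge $w_i\to w_{i+1}$ of each route, choose $w_i^*$ as in Assumption 2. Identify the range of $\ell_i$ with a cyclic group, and place a fresh uniform hidden group element $\eta_i$ on $w_i\leftrightarrow w_i^*$. Append $\ell_i+\eta_i$ to $w_i$, and append $\eta_i$ to $w_i^*$. The vertex $w_{i+1}$ either equals $w_i^*$ or is its child, so it can recover $\ell_i$. The resulting law therefore has the form (1).

This law is strictly positive, because $(\ell,\eta)\mapsto(\ell+\eta,\eta)$ is a bijection. Finally, a compatible set contains at most one of $w_i$ and $w_i^*$. Its appended coordinates are thus jointly uniform and independent of all original coordinates. ∎

### B.4 Proof of Theorem 3

The reduced graph is computable in polynomial time, and so is condition 3 of Lemma 1. This proves (a). A self-censoring edge, or a cascade with its ordering and the data of Definition 3, can be checked in polynomial time. By Corollary 1, the problem in (b) is in coNP.

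For hardness, take a 3-CNF formula with variables $1,\dots,n$ and clauses $1,\dots,m$. Create variables $Z_0,Z_*,Z_1,\dots,Z_n$ without affectors, and write $x=Z_0^{(1)}$.

If literal $l$ of clause $j$ concerns variable $i$, create $Z_{jl}$ with affectors $\{*,i\}$. Let $w_{jl}\in W$ be its version with $r_*=0$ and with $r_i$ set to make the literal true. A set of these versions is compatible exactly when their literals are consistent.

Join versions of the same variable by bidirected edges. In both reductions, every indicator other than $R_0$ is isolated.

**Part (b).** This reduction follows the idea of paths avoiding forbidden pairs [16]. Add all edges
$$x\leftrightarrow w_{1l},\qquad w_{jl}\leftrightarrow w_{j+1,l'},\qquad w_{ml}\leftrightarrow R_0.$$
There are no directed edges, so Assumption 2 holds and $\bar{\mathcal G}=\mathcal G$.

A colluding cascade must have $k=0$ and $v=x$. It is connected and contains both $x$ and some $w_{ml}$, so it contains some $w_{jl}$ for every $j$. By (C1), the formula is then satisfiable. Conversely, given a satisfying assignment, $x$ and one true literal from each clause form a colluding cascade. Hence all single-world laws are identified exactly when the formula is unsatisfiable.

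**Part (c).** Add instead, for every $j$,
$$x\leftrightarrow w_{j1}\to w_{j2}\to w_{j3}\to R_0.$$

Suppose the formula is satisfiable. Choose a compatible set $L$ with one $w_{jl}$ from each clause. It m-separates $x$ from $R_0$, so $x$ and $R_0$ are independent given $L$ [17]. Therefore
$$p(x)=\sum_Lp(x\mid L,R_0=1)\,p(L).$$
Both factors are observed, since the other indicators are independent of everything else. For the same reason, $p(X\setminus x)$ and $p(X,R_0=1)$ are observed.

Members of $X$ have no parents and no bidirected edges among them. Thus $p(X)=p(x)\,p(X\setminus x)$ is identified. Subtraction gives $p(X,R_0=0)$, and so $p(X,R)$ is identified.

Now suppose the formula is unsatisfiable. For each $j$, take an independent chain $g_{j0},\dots,g_{j3}$ as in (4). Let $g_{j0}$ be hidden on $x\leftrightarrow w_{j1}$, and let $w_{jl}=g_{jl}$. For $x\in\{-1,1\}$, put
$$P(R_0=1\mid g)=\prod_j\tfrac12\big(1+\tfrac12g_{j3}\big),\qquad P_\pm(x\mid g)=\tfrac12\Big(1\pm x\prod_j\gamma_4(g_{j0})\Big).$$
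Let all other vertices be independent and uniform. Both laws are strictly positive. They give different laws for $x$, because $\mathbb E\,\gamma_4(g_{j0})=2^{-5}\neq0$.

At a pattern with $r_0=0$, summing over the unrecorded $x$ removes their difference. At a pattern with $r_0=1$, the difference factorizes over clauses. Some clause $j$ is false under $(r_1,\dots,r_n)$, so none of its $w_{jl}$ is recorded. Its factor is
$$\mathbb E\Big[\gamma_4(g_{j0})\cdot\tfrac12\big(1+\tfrac12g_{j3}\big)\Big]=0,$$
by (5) with $l=4$ and $g=1$. The observed data laws therefore coincide. Hence the full-observability law is identified exactly when the formula is satisfiable. ∎
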